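\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Ph}{\widehat{\mathsf{P}}}
\newcommand{\Eh}{\widehat{\mathsf{E}}}
\newcommand{\fh}{\widehat f}
\newcommand{\Th}{\widehat T}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\sgn}{sgn}

\title{Learning Ising models on arbitrary graphs:\\ the optimal sample complexity and a subquadratic algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study recovery of the graph of an Ising model on $p$ nodes from independent samples. Bresler showed that on bounded-degree graphs this takes time roughly $p^2$, with a sample size doubly exponential in the degree. Later work made the sample size singly exponential, but did not determine its optimal order or lower the exponent of $p$ in the running time.

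For models of width $\lambda$ whose nonzero couplings have magnitude at least $\alpha$, we prove that $\Theta(e^{4\lambda}\alpha^{-2}\log(p/\zeta))$ samples are necessary and sufficient for error probability $\zeta$. The implied constants are absolute, and the upper bound is attained in time $\Ot(p^2)$. A second algorithm uses $(e^\lambda/\alpha)^{O(1)}\log(p/\zeta)$ samples and runs in time $\Ot(p^{1.59})$. Its exponent can be brought arbitrarily close to $2\omega/3$, where $\omega$ is the matrix multiplication exponent. Both algorithms work at every temperature.
\end{abstract}

\section{Introduction}

An Ising model is a distribution on $\{-1,+1\}^p$ in which variables interact in pairs along the edges of a graph. Structure learning is the task of recovering the graph from samples. Correlations alone are a poor guide: adjacent variables may be uncorrelated, and at low temperature nearly all pairs may be strongly correlated.

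Bresler \cite{Bre} proved that every model with degree at most $d$, couplings of magnitude in $[\alpha,\beta]$ and fields of magnitude at most $h$ can nevertheless be learned in time $O(p^2\log p)$ from
\[
\exp\big(\alpha^{-O(1)}e^{O(d(\beta d+h+1))}\big)\log p
\]
samples. He asked whether the double exponential can be avoided, and whether time $p^c$ with $c<2$ is possible. Singly exponential bounds are now known. We determine the sample complexity up to an absolute constant, and we answer the second question affirmatively.

\subsection{Complexity of learning Ising models}

Results are now usually stated in terms of the \emph{width} $\lambda$, a bound on the total magnitude of the couplings and field at any node. In the setting above one can take $\lambda=\beta d+h$. The table gives the bounds at constant error probability. The notation $\Ot$ hides factors polynomial in $e^\lambda$, $1/\alpha$ and $\log p$.

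\begin{center}
\begin{tabular}{lll}
\hline
 & samples & time\\ \hline
Santhanam--Wainwright \cite{SW} (no fields) & $\lambda^2e^{4\lambda}\alpha^{-4}\log p$ & exhaustive search\\
Chen et al.\ \cite{Chen} (no fields) & $d\,e^{4\lambda}\alpha^{-2}\log(pe^\lambda/\alpha)$ & exhaustive search\\
Vuffray et al.\ \cite{VMLC}, Lokhov et al.\ \cite{LVMC} & $\mathrm{poly}(d)\,e^{6\lambda}\alpha^{-2}\log p$ & polynomial\\
Klivans--Meka \cite{KM} & $e^{O(\lambda)}\alpha^{-4}\log(p/\alpha)$ & $\Ot(p^2)$\\
Wu--Sanghavi--Dimakis \cite{WSD} & $\lambda^2e^{12\lambda}\alpha^{-4}\log p$ & $\Ot(p^2)$\\ \hline
Theorem \ref{t:opt} & $e^{4\lambda}\alpha^{-2}\log p$ (optimal) & $\Ot(p^2)$\\
Theorem \ref{t:fast} & $(e^\lambda/\alpha)^{O(1)}\log p$ & $\Ot(p^{1.59})$\\ \hline
\end{tabular}
\end{center}

Chen et al.\ also give a polynomial-time method, under additional conditions on the model. The lower bounds of \cite{SW} left two gaps. The optimal coefficient of $\lambda$ in the exponent was placed only between $1$ and $4$ \cite{LVMC,Chen}. For bounded width and $\alpha$ of order $1/d$, the lower bound was $d^2\log p$, while the best upper bound above is $d^3\log p$.

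\subsection{Results}

Our first result closes both gaps: the answers are $4$ and $d^2\log p$.

\begin{theorem}[Sample complexity -- informal]
Learning the graph with error probability $\zeta$ requires $\Omega(e^{4\lambda}\alpha^{-2}\log(p/\zeta))$ samples. An algorithm running in time $\Ot(p^2)$ succeeds with $O(e^{4\lambda}\alpha^{-2}\log(p/\zeta))$ samples.
\end{theorem}

\begin{theorem}[Running time -- informal]
For every $\eta>0$ the graph can be learned from $(Ce^{12\lambda}/\alpha)^{2+\eta}\log(p/\zeta)$ samples in time $\Ot(p^{c_\eta+o(1)})$. The exponent $c_\eta<2$ depends only on $\eta$, and $c_\eta\to2\omega/3$ as $\eta\to\infty$.
\end{theorem}

The precise statements are Theorems \ref{t:lower}, \ref{t:opt} and \ref{t:fast}. Since $\omega<2.372$ \cite{ADVXXZ}, the exponent $1.59$ is reached at an absolute constant $\eta$. The bound $\omega\le9/4$ announced in \cite{OAI} would give $3/2+\epsilon$; we do not rely on it. A model with one edge and no fields is an instance of the light bulb problem, for which $2\omega/3$ is the best exponent we know of at small constant correlation \cite{KKK,Alm}. Thus the whole graph can be found with the exponent currently needed to find a single edge.

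Both algorithms begin with rough estimates of the local fields. They then test each pair by comparing the effect of flipping both spins with the effects of flipping each one. The bias of this test is a product of two estimation errors, which is what gives the dependence $\alpha^{-2}$ with no factor of $d$.

The main obstacle to the factor $e^{4\lambda}$ is that the estimates may be badly overconfident on a rare event. Such an event can be too rare for a node-wise regression to detect, yet common enough to ruin the test. We handle it with a convex trimming objective, whose error is one-sided. This lets a single pass over the pairs find every edge that is satisfied with constant probability. The other edges are almost always frustrated, so a rare fluctuation in them can only push a spin toward its current value. The edges already found therefore suffice to filter out the harmful events.

For subquadratic time we run all $p$ regressions together by coordinate descent, choosing coordinates by fast correlation search. Long-range correlations may produce $\Omega(p^2)$ large inner products. We need only one per node, and we show how to find it without listing the rest.

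Section \ref{s:prelim} gives definitions and Section \ref{s:pair} the pair test. The algorithms are stated in Section \ref{s:alg} and analyzed in Section \ref{s:correct}. Deferred proofs are in Sections \ref{s:trim}--\ref{s:unif}.

\subsection{Other related work}

The first algorithm starts from the interaction screening estimator of \cite{VMLC}, in the constrained form of \cite{VML}. Statistics whose bias is a product of two errors are the basis of doubly robust estimation; see \cite{TRR} for odds ratios and \cite{SP} for conditional independence tests. Our trimming objective is modeled on variational formulas for divergences \cite{NWJ}. The pass over pairs is analyzed by a mistake bound for exponentiated gradient \cite{KW}. Multiplicative weights were applied to Ising models in a different way in \cite{KM}.

The second algorithm uses forward and backward steps as in the stagewise lasso \cite{ZY}, and passes from logistic loss to squared error much as in \cite{WSD}. Its correlation search adapts Valiant's method \cite{Val}, with the faster compression of Karppa, Kaski and Kohonen \cite{KKK} and random signs as in \cite{Alm}. Bresler \cite{Bre} suggested that Valiant's method might apply to Ising models. Pensia \cite{Pen} combined it with random sampling for robust sparse mean estimation.

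\section{Preliminaries}\label{s:prelim}

\subsection{Ising model}

We consider distributions
\[
P(x)\propto\exp\Big(\sum_{1\le i<j\le p}\theta_{ij}x_ix_j+\sum_{i=1}^p\theta_{i0}x_i\Big),\qquad x\in\{-1,+1\}^p,
\]
with $\theta_{ji}=\theta_{ij}$. The edges are the pairs $\{i,j\}\subseteq[p]$ with $\theta_{ij}\ne0$. Put $x_0=1$ and $I_u=\{0,\dots,p\}\setminus\{u\}$. For $v\in\R^{I_u}$ write $v\cdot x=\sum_{j\in I_u}v_jx_j$. The \emph{local field} at $u$ is $f_u(x)=\theta_u\cdot x$, where $\theta_u=(\theta_{uj})_{j\in I_u}$. Given the other spins, $X_u$ has law proportional to $e^{x_uf_u}$.

Let $\Omega_{\alpha,\lambda}$ be the class of models with $\|\theta_u\|_1\le\lambda$ at every node and $|\theta_{ij}|\ge\alpha$ on every edge. Degrees are then at most $\lambda/\alpha$. The class $\Omega_{\alpha,\beta d+h}$ contains all the models treated in \cite{Bre}.

\subsection{Structure learning}

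An algorithm is given $\alpha,\lambda,\zeta$ and independent samples. It must output the exact graph with probability at least $1-\zeta$ for every model in the class. We assume $p\ge2$, $0<\alpha\le\min(1,\lambda)$ and $0<\zeta\le1/4$. Time is counted in operations on real numbers. The letters $C,c$ denote positive absolute constants that may change between occurrences. The following lower bound is proved in Section \ref{s:lower}.

\begin{theorem}\label{t:lower}
(a) Learning $\Omega_{\alpha,\lambda}$ requires at least $c\,e^{4\lambda}\alpha^{-2}\log(p/\zeta)$ samples.

(b) Let $3\le d<p$, $2\alpha\le\beta\le1$, $\beta d\ge\log d$ and $h\ge0$. Learning the models with degree at most $d$, couplings of magnitude in $[\alpha,\beta]$ and fields of magnitude at most $h$ requires at least $c\,e^{4(\beta d+h)}\alpha^{-2}\log(\lfloor p/(d+1)\rfloor/\zeta)$ samples.
\end{theorem}

For the upper bounds we assume $\lambda\ge4$. Replacing $\lambda$ by $\max(\lambda,4)$ changes only the absolute constants in Theorems \ref{t:opt} and \ref{t:fast}. We write $\Eh$ and $\Ph$ for empirical averages and frequencies over a batch of $n$ samples, and set
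\[
\ell=\log(p/\zeta),\qquad \xi=e^{2\lambda}\sqrt{\ell/n}.
\]
In the upper bounds we always have $\xi\le c_0\alpha$, where the absolute constant $c_0>0$ is chosen small enough after all the others. The notation $\Ot$ hides factors polynomial in $e^\lambda$, $1/\alpha$ and $\ell$. For the second algorithm the polynomial may depend on $\eta$.

Call an event \emph{likely} if it fails with probability at most $\zeta/(100p^2)$, conditionally on all earlier batches. Each analysis uses fewer than $50p^2$ likely events.

\subsection{Standard tools}

If $|Y|\le26e^{4\lambda}$ and $\E|Y|\le K$ with $K\ge1$, then $\E Y^2\le26e^{4\lambda}K$. By Bernstein's inequality it is then likely that
\begin{equation}\label{e:bern}
|\Eh Y-\E Y|\le C\xi\sqrt K.
\end{equation}
We also need a uniform bound, proved in Section \ref{s:unif}.

\begin{lemma}\label{l:unif}
Let $(w,z)$ be a random element of $[0,B]\times[-1,1]^N$ with $\E w^2\le V$. Let $\varphi$ be $L$-Lipschitz on $[-r,r]$ with $|\varphi(0)|\le Lr$. Let $m=\log(4N/\delta)$ and $n\ge B^2m/V$. With probability at least $1-\delta$,
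\[
\sup_{\|v\|_1\le r}\big|(\Eh-\E)[w\,\varphi(v\cdot z)]\big|\le16Lr\sqrt{Vm/n}.
\]
\end{lemma}

Finally we use the exponentiated gradient method, EG (\cite{KW}; see \cite[Theorem 2.2]{CL}). Given $r,B,\epsilon>0$, it maintains a point $v_i$ in the $\ell_1$-ball of radius $r$ in $\R^N$. On receiving any $\nabla_i\in[-B,B]^N$ it computes $v_{i+1}$ in time $O(N)$. For every $T$ and every $v$ in the ball,
\begin{equation}\label{e:eg}
\sum_{i\le T}\nabla_i\cdot(v_i-v)\le\epsilon T+r^2B^2\log(2N)/\epsilon.
\end{equation}
In particular, a convex function with subgradients in $[-B,B]^N$ can be minimized over the ball to within $2\epsilon$ using $\lceil r^2B^2\log(2N)/\epsilon^2\rceil$ subgradients.

\section{Measuring the interaction of a pair}\label{s:pair}

Fix estimates $\fh_u:\{\pm1\}^p\to[-\lambda,\lambda]$ of the local fields, and define their errors
\[
g_u(x)=2x_u\big(\fh_u(x)-f_u(x)\big)\in[-4\lambda,4\lambda].
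\]
Fix a pair $\{u,k\}$. For $A\subseteq\{u,k\}$ let $x^A$ be $x$ with the spins in $A$ flipped, and put
\[
W_A(x)=\exp\Big(2\sum_{i\in A}x_i\fh_i(x)\Big)\le e^{4\lambda},\qquad R_A(x)=W_A(x)\frac{P(x^A)}{P(x)}.
\]
Flipping $u$ multiplies $P(x)$ by $e^{-2x_uf_u(x)}$. Flipping both spins multiplies it by $e^{-2x_uf_u(x)-2x_kf_k(x)+4\theta_{uk}x_ux_k}$. Hence
\begin{equation}\label{e:R}
R_\varnothing=1,\qquad R_{\{u\}}=e^{g_u},\qquad R_{\{k\}}=e^{g_k},\qquad R_{\{u,k\}}=e^{g_u+g_k+4\theta_{uk}x_ux_k}.
\end{equation}
Averages against $R_A$ can be estimated from samples: for every function $F$, the substitution $x\mapsto x^A$ gives
\begin{equation}\label{e:flip}
\E\big[(W_AF)(X^A)\big]=\E[R_AF].
\end{equation}
Functions written without an argument are evaluated at $X$. Given \emph{filters} $\psi_u:\{\pm1\}^p\to\{0,1\}$, our test statistic is
\[
\Th_{uk}=\Eh\Big[X_uX_k\sum_{A\subseteq\{u,k\}}(\psi_u\psi_kW_A)(X^A)\Big].
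\]

\begin{lemma}\label{l:test}
Suppose that, for every $u$,
\[
\P(\psi_u=0)\le1/6\qquad\text{and}\qquad\E[\psi_u(e^{g_u}-1)^2]\le\epsilon\le\alpha/400.
\]
On a fresh batch, the following is likely for each pair. If $\{u,k\}$ is an edge then $|\Th_{uk}|\ge\alpha/4$, and otherwise $|\Th_{uk}|\le\epsilon+C\xi<\alpha/4$.
\end{lemma}

\begin{proof}
Let $\chi(x)=x_ux_k$ and $\psi=\psi_u\psi_k$. Since $\chi(x^A)=(-1)^{|A|}\chi(x)$, equations \eqref{e:R} and \eqref{e:flip} give
\[
\E\Th_{uk}=\E\big[\chi\psi(e^{g_u}-1)(e^{g_k}-1)\big]+\sgn(\theta_{uk})\,\Sigma,\qquad
\Sigma=\E\big[\psi e^{g_u+g_k}|e^{4\theta_{uk}\chi}-1|\big].
\]
By Cauchy--Schwarz the first term has magnitude at most $\epsilon$. Similarly $\E[\psi e^{g_u}]$, $\E[\psi e^{g_k}]$ and $\E[\psi e^{g_u+g_k}]$ are all within $2\sqrt\epsilon+\epsilon\le0.11$ of $\E\psi\in[2/3,1]$. So an edge has $\Sigma\ge0.55(1-e^{-4\alpha})\ge\alpha/2$, while a non-edge has $\Sigma=0$. Moreover $\E[\psi R_A]\le2+\Sigma$ for every $A$. Applying \eqref{e:bern} gives $|\Th_{uk}-\E\Th_{uk}|\le C\xi(1+\Sigma)$, and both claims follow.
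\end{proof}

\section{Algorithms}\label{s:alg}

\subsection{Learning from the optimal number of samples}

Let $\gamma=1/2000$. We use two families of \emph{trimming functions}, which we identify with their coefficient vectors $v\in\R^{I_u}$, $v'\in\R^{I_k}$ and $b\in\R$:
\begin{align*}
\TT_u&=\{x\mapsto x_u(v\cdot x):\ \|v\|_1\le8\},\\
\TT_{uk}&=\{x\mapsto b+x_u(v\cdot x)+x_k(v'\cdot x):\ |b|+\|v\|_1+\|v'\|_1\le25\}.
\end{align*}
Given a pair $\{u,k\}$ and a sign $s$, let $\ind_s$ be the indicator of $x_ux_k=s$, and put $\pi_s=\E\ind_s$ and $\widehat\pi_s=\Eh\ind_s$. For nonempty $A\subseteq\{u,k\}$ and $y\ge0$, define
\[
J_A^{s,y}(t)=e^{-y}\,\Eh\big[(\ind_sW_A(1-t)_+)(X^A)\big]+\Eh\big[\ind_s(t+t^2)\big].
\]
This is convex in $t$ and nonincreasing in $y$. The sum $J^{+,0}_{\{u\}}+J^{-,0}_{\{u\}}$ does not depend on $k$. Let $\bar t_u$ minimize it over $\TT_u$ to within $\xi$, and set
\[
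D^{s,y}_{uk}(t)=J^{s,y}_{\{u,k\}}(t)-J^{s,0}_{\{u\}}(\bar t_u)-J^{s,0}_{\{k\}}(\bar t_k)+\widehat\pi_s.
\]
We will see that the sign of $\min_tD^{s,y}_{uk}(t)$ compares $4\theta_{uk}s$ with $y$.

\medskip
\noindent\textbf{Algorithm 1} \textsc{TrimAndTest} (four batches of $n$ samples)
\begin{enumerate}
\item \emph{Regression (batch 1).} For each $u$, let $\widehat\theta_u$ minimize $\Eh e^{-X_u(v\cdot X)}$ over $\|v\|_1\le\lambda$, to within $\sqrt{\ell/n}$. Set $\fh_u(x)=\widehat\theta_u\cdot x$.

\item \emph{Scan (batch 2).} For each $u$, compute $\bar t_u$ and start a copy of EG on $\TT_u$ with $\epsilon=\gamma\alpha/128$. Call its current point $t_u$. Visit once each triple $(\{u,k\},s)$ with $\widehat\pi_s\ge3\gamma/4$. If $D^{s,0}_{uk}(t_u+t_k)\ge\gamma\alpha/16$, \emph{flag} the triple, take a subgradient $(\nabla_u,\nabla_k)$ of this expression in $(t_u,t_k)$, and pass the two blocks to the copies of EG at $u$ and $k$.

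\item \emph{Weights (batch 2).} Start from $\widetilde\theta=0$. For each flagged triple and each multiple $y$ of $\gamma\alpha$ in $[0,5\lambda]$, compute $\min_{\TT_{uk}}D^{s,y}_{uk}$ to within $\xi$. Let $\widehat y$ be the least $y$ with a nonpositive result. If it exists and $\widehat y\ge2\alpha$, set $\widetilde\theta_{uk}=\widetilde\theta_{ku}=s\widehat y/4$.

\item \emph{Filters (batch 3).} Let $q_u(x)=x_u\fh_u(x)-\sum_{k\in[p]\setminus\{u\}}\widetilde\theta_{uk}x_ux_k$. For $\sigma=\pm1$, let $Q_u(\sigma)$ be the least $Q\in[-\infty,\infty)$ with $\Ph(X_u=\sigma,\ q_u>Q)\le1/20$. Set $\psi_u(x)=\ind\{q_u(x)\le Q_u(x_u)\}$.

\item \emph{Test (batch 4).} Output the pairs with $|\Th_{uk}|\ge\alpha/4$.
\end{enumerate}

\begin{theorem}\label{t:opt}
Let $n=\lceil Ce^{4\lambda}\alpha^{-2}\log(p/\zeta)\rceil$ for a sufficiently large absolute constant $C$. For every model in $\Omega_{\alpha,\lambda}$, with probability at least $1-\zeta$, \textsc{TrimAndTest} returns the correct graph in time $\Ot(p^2)$.
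\end{theorem}

\subsection{Learning in subquadratic time}

Fix $\eta>0$. Put $M=\max\{4,\lceil\sqrt{\log(1+\eta)}\rceil\}$ and $\kappa=(1+\eta/2)^{1/(M+1)}$, and let
\[
c_\eta=\max\bigg\{\frac43+\frac1M,\ \min\Big(\frac{2\omega}{3-1/\kappa},\ 2-\frac{1-1/\kappa}{8}\Big)\bigg\}<2.
\]
As $\eta\to\infty$, both $M$ and $\kappa$ tend to infinity, so $c_\eta\to2\omega/3$.

The algorithm calls two search routines, constructed in Section \ref{s:search}. Each receives arbitrary vectors $a_1,\dots,a_p,b_1,\dots,b_p\in[-1,1]^n$; write $c_{uj}=\frac1n\sum_ia_u(i)b_j(i)$. In both lemmas we assume $0<\tau\le1/2$ and that $n$, $1/\tau$ and $\log(1/\delta)$ are $\Ot(1)$.

\begin{lemma}[Listing]\label{l:list}
Let $F\subseteq[p]^2$ be a given set of size $\Ot(p)$, and let $\Delta=\Ot(p^{1/M})$. Suppose that for each $u$ at most $\Delta$ pairs $(u,j)\notin F$ have $|c_{uj}|>\tau^\kappa$. Then the pairs outside $F$ with $|c_{uj}|\ge\tau$ can be listed in time $\Ot(p^{c_\eta+o(1)})$, with probability at least $1-\delta$.
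\end{lemma}

\begin{lemma}[One witness per row]\label{l:witness}
In time $\Ot(p^{c_\eta+o(1)})$ and with probability at least $1-\delta$, one can do the following for all $u$: either return some $j\ne u$ with $|c_{uj}|\ge\tau^{\kappa^M}$, or correctly report that $|c_{uj}|<\tau$ for every $j\ne u$.
\end{lemma}

Let $\rho=(\alpha e^{-12\lambda})^\kappa$ and $\nu=\frac14\rho^{\kappa^M}=\frac14(\alpha e^{-12\lambda})^{1+\eta/2}$. For $v\in\R^{I_u}$, consider the logistic loss and its gradient,
\[
\LL_u(v)=\tfrac12\Eh\log\big(1+e^{-2X_u(v\cdot X)}\big),\qquad
\partial_j\LL_u(v)=\Eh\big[\tfrac12(\tanh(v\cdot X)-X_u)X_j\big].
\]
The partial derivatives have the form $c_{uj}$, with $a_u$ the vector of residuals at $u$ and $b_j$ the vector of samples of $X_j$.

\medskip
\noindent\textbf{Algorithm 2} \textsc{FastLearn} (two batches of $n$ samples)
\begin{enumerate}
\item \emph{Regression (batch 1).} Set $v_u=0$ for all $u$, and repeat the following round until every node is finished. Apply Lemma \ref{l:witness} with threshold $\rho$ to the current gradients. Then, for each unfinished $u$, take the first action that applies.
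\begin{enumerate}
\item If some $v_{uj}\ne0$ has $\sgn(v_{uj})\,\partial_j\LL_u(v_u)>-\nu$, move $v_{uj}$ toward $0$ by $\nu$.
\item If $|\partial_j\LL_u(v_u)|\ge4\nu$ for $j=0$ or for the witness $j$, subtract $\nu\sgn(\partial_j\LL_u(v_u))$ from one such $v_{uj}$.
\item Declare $u$ finished.
\end{enumerate}

\item \emph{Test (batch 2).} Let $\fh_u(x)$ be $v_u\cdot x$ clipped to $[-\lambda,\lambda]$, and let $\psi_u\equiv1$. Let $F$ consist of the diagonal and the pairs $(u,k)$ with $v_{uk}\ne0$ or $v_{ku}\ne0$. Output the off-diagonal pairs in $F$ with $|\Th_{uk}|\ge\alpha/4$. Also output the pairs listed by Lemma \ref{l:list} with $\tau=\alpha e^{-6\lambda}$ and $\Delta=\lambda/\alpha$, taking $a_u=b_u$ to be the vector of samples of $X_u(1+e^{-2X_u\fh_u})/(2e^{2\lambda})$.
\end{enumerate}

\begin{theorem}\label{t:fast}
Let $n=\lceil C\nu^{-2}\log(p/\zeta)\rceil$ for a sufficiently large absolute constant $C$, so that $2n\le(C'e^{12\lambda}/\alpha)^{2+\eta}\log(p/\zeta)$ with $C'$ absolute. For every model in $\Omega_{\alpha,\lambda}$, with probability at least $1-\zeta$, \textsc{FastLearn} returns the correct graph in time $\Ot(p^{c_\eta+o(1)})$.
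\end{theorem}

\begin{remark}
The choice $\eta=1/\log(e^{12\lambda}/\alpha)$ gives $O(e^{24\lambda}\alpha^{-2}\log(p/\zeta))$ samples. For bounded width, \textsc{FastLearn} is therefore both sample-optimal and subquadratic, with an exponent that then depends on $\alpha$.
\end{remark}

\section{Algorithm correctness}\label{s:correct}

Subsections \ref{ss:reg}--\ref{ss:filter} prove Theorem \ref{t:opt}, and Subsection \ref{ss:fast} proves Theorem \ref{t:fast}. Once an event has been shown to be likely, we assume that it holds.

\subsection{Accuracy of the regression}\label{ss:reg}

\begin{lemma}\label{l:reg}
For each $u$ it is likely that $\E g_u^2\le C\lambda^2e^{-\lambda}\xi$. In particular, $e^{\lambda/2}\,\E g_u^2\le C\xi$.
\end{lemma}

\begin{proof}
Let $w=e^{-X_uf_u}\in[e^{-\lambda},e^\lambda]$. Then $\E w^2=\sum_xP(x^{\{u\}})=1$. Given the other spins, $X_uw$ has mean zero, so $\E[wg_u]=0$.

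Let $\varphi(t)=-t+t^2/(2+2\lambda)$. On $[-2\lambda,2\lambda]$ this is $3$-Lipschitz and at most $e^{-t}-1$, by the inequality $e^{-t}-1+t\ge t^2/(2+|t|)$. Since $\theta_u$ is feasible in Step 1,
\[
\sqrt{\ell/n}\ \ge\ \Eh\big[w(e^{-g_u/2}-1)\big]\ \ge\ \Eh[w\,\varphi(g_u/2)]\ \ge\ \E[w\,\varphi(g_u/2)]-C\lambda\sqrt{\ell/n}.
\]
The last step is Lemma \ref{l:unif} with $z=(X_uX_j)_{j\in I_u}$, $r=2\lambda$, $B=e^\lambda$ and $V=1$. The expectation on the right is at least $e^{-\lambda}\E g_u^2/(8+8\lambda)$, and $\sqrt{\ell/n}=e^{-2\lambda}\xi$.
\end{proof}

\subsection{Key estimate and analysis of the scan}

Define
\[
\Phi(a)=\min_{t\in\R}\big\{e^a(1-t)_++t+t^2\big\}=
\begin{cases}e^a-(e^a-1)^2/4,&e^a\le3,\\ 2,&e^a\ge3.\end{cases}
\]
The derivative $\Phi'(a)=e^a(3-e^a)_+/2$ lies in $[0,9/8]$ and is $5$-Lipschitz. Also $\Phi(0)=\Phi'(0)=1$, and
\begin{equation}\label{e:Phi}
\sgn(a)(\Phi(a)-1)\ge\tfrac12\min(|a|,1),\qquad|\Phi'(a)-1|\le5\min(|a|,1).
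\end{equation}
For the first inequality, use $\Phi(a)-1\ge(e^a-1)/2$ on $[0,1]$, $1-\Phi(a)\ge1-e^a$ on $[-1,0]$, and monotonicity.

The next proposition identifies the minimum of the trimming objective. It is proved in Section \ref{s:trim}.

\begin{proposition}\label{p:trim}
Fix a pair $\{u,k\}$, a sign $s$, a nonempty set $A\subseteq\{u,k\}$ and $y\ge0$. Let $g=\sum_{i\in A}g_i$. Let $a=4\theta_{uk}s-y$ if $|A|=2$, and $a=-y$ otherwise. Put
\[
\mu=\pi_s\Phi(a)+\Phi'(a)\,\E[\ind_sg].
\]
There is $t^*\in\TT_{uk}$, equal to $2g/\lambda$ when $a=0$, for which it is likely that
\[
J_A^{s,y}(t^*)\le\mu+C\xi\qquad\text{and}\qquad J_A^{s,y}(t)\ge\mu-C\xi\quad\text{for all }t\in\TT_{uk}.
\]
\end{proposition}

For each pair and sign let $y^*=(4\theta_{uk}s)_+$. We invoke the proposition for all three sets $A$ with $y=0$, and for $A=\{u,k\}$ with the nonnegative values among $y^*\pm\gamma\alpha$. We also use the likely events $|\widehat\pi_s-\pi_s|\le\gamma/4$.

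The function $t_u^*=2g_u/\lambda$ lies in $\TT_u$, and it serves as $t^*$ for $A=\{u\}$ and both signs. By the choice of $\bar t_u$,
\[
J^{s,0}_{\{u\}}(\bar t_u)\le J^{s,0}_{\{u\}}(t_u^*)+J^{-s,0}_{\{u\}}(t_u^*)-J^{-s,0}_{\{u\}}(\bar t_u)+\xi\le J^{s,0}_{\{u\}}(t_u^*)+C\xi.
\]
So $J^{s,0}_{\{u\}}(\bar t_u)$ is within $C\xi$ of $\pi_s+\E[\ind_sg_u]$. It follows that, for each invoked $y$ and $a=4\theta_{uk}s-y$, both $D^{s,y}_{uk}(t^*)$ and $\min_{\TT_{uk}}D^{s,y}_{uk}$ are within $C\xi$ of
\[
\pi_s(\Phi(a)-1)+(\Phi'(a)-1)\,\E[\ind_s(g_u+g_k)].
\]
Lemma \ref{l:reg} gives $\E|g_u+g_k|\le\gamma/40$. With \eqref{e:Phi} we obtain
\begin{align}
\sgn(a)\min_{\TT_{uk}}D^{s,y}_{uk}&\ge\frac\gamma8\min(|a|,1)-C\xi&&\text{if }\pi_s\ge\gamma/2,\label{e:sign}\\
D^{s,0}_{uk}(t_u^*+t_k^*)&\le C\xi\le\gamma\alpha/32&&\text{if }\theta_{uk}=0.\label{e:null}
\end{align}

\begin{lemma}\label{l:few}
The scan flags $\Ot(p)$ triples.
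\end{lemma}

\begin{proof}
The subgradients have entries bounded by $B=Ce^{4\lambda}$. At each flag consider
\[
Z=\nabla_u\cdot(t_u-t_u^*)+\nabla_k\cdot(t_k-t_k^*).
\]
If the pair is a non-edge, convexity and \eqref{e:null} give $Z\ge\gamma\alpha/32$. At most $p\lambda/\alpha$ flags belong to edges, and each has $Z\ge-32B$. Suppose there are $N$ flags, so that the copies of EG make $2N$ updates in total. Summing \eqref{e:eg} over the nodes gives
\[
\Big(N-\frac{p\lambda}\alpha\Big)\frac{\gamma\alpha}{32}-\frac{32Bp\lambda}{\alpha}\le\sum Z\le\frac{N\gamma\alpha}{64}+\frac{CB^2p\log(2p)}{\alpha}.
\]
Hence $N=\Ot(p)$.
\end{proof}

Call an edge \emph{frustrated} if $\P(\theta_{uk}X_uX_k>0)<\gamma$.

\begin{lemma}\label{l:weights}
Every pair either satisfies $|\widetilde\theta_{uk}-\theta_{uk}|\le\gamma|\theta_{uk}|$, or is a frustrated edge with $\widetilde\theta_{uk}=0$.
\end{lemma}

\begin{proof}
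A flagged triple has $\pi_s\ge\gamma/2$. By \eqref{e:sign}, $\min D^{s,y}_{uk}<-\xi$ at $y=y^*+\gamma\alpha$. Likewise $\min D^{s,y}_{uk}>\xi$ at $y=y^*-\gamma\alpha$, if this value is nonnegative. The minimum is nonincreasing in $y$, so $|\widehat y-y^*|\le2\gamma\alpha$. Now $y^*$ is either $0$ or at least $4\alpha$. Thus a flagged triple sets $\widetilde\theta_{uk}$ exactly when $\theta_{uk}s>0$, and it does so with error at most $\gamma\alpha/2$.

It remains to show that an edge that is not frustrated is flagged with $s=\sgn\theta_{uk}$. It has $\pi_s\ge\gamma$, so it is visited. By \eqref{e:sign} with $y=0$, we have $D^{s,0}_{uk}(t)\ge\gamma\alpha/16$ for \emph{every} $t\in\TT_{uk}$. It is therefore flagged whatever the current $t_u$ and $t_k$ are.
\end{proof}

\subsection{The filters and the run-time bound}\label{ss:filter}

\begin{lemma}\label{l:filter}
For each $u$ it is likely that $\P(\psi_u=0)\le1/6$ and that $g_u(x)\le\lambda/4$ whenever $\psi_u(x)=1$.
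\end{lemma}

\begin{proof}
Let $U$ be the set of neighbors $k$ of $u$ with $\widetilde\theta_{uk}=0$. By Lemma \ref{l:weights} these edges are frustrated. Define
\[
m(\sigma)=\theta_{u0}\sigma-\sum_{k\in U}|\theta_{uk}|,\qquad
N(x)=2\sum_{k\in U}|\theta_{uk}|\,\ind\{\theta_{uk}x_ux_k>0\}.
\]
Then $N\ge0$ and $\E N\le2\gamma\lambda$. Expanding $x_uf_u(x)$ gives
\begin{equation}\label{e:q}
\tfrac12g_u(x)=q_u(x)-m(x_u)-N(x)+\sum_{k\in[p]\setminus(U\cup\{u\})}(\widetilde\theta_{uk}-\theta_{uk})x_ux_k,
\end{equation}
and the last sum has magnitude at most $\gamma\lambda$. Since $\E|g_u|\le2\gamma\lambda$ by Lemma \ref{l:reg}, we get $\E|q_u-m(X_u)|\le4\gamma\lambda$. By Markov's inequality,
\[
\P\big(q_u>m(X_u)+160\gamma\lambda\big)\le1/40.
\]

By the Dvoretzky--Kiefer--Wolfowitz inequality, it is likely that $\Ph$ and $\P$ differ by at most $1/40$ on all events $\{X_u=\sigma,\ q_u>Q\}$. Then $Q_u(\sigma)\le m(\sigma)+160\gamma\lambda$, and $\P(\psi_u=0)\le2(\frac1{20}+\frac1{40})<\frac16$. If $\psi_u(x)=1$, then \eqref{e:q} and $N\ge0$ give $g_u(x)\le322\gamma\lambda<\lambda/4$.
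\end{proof}

\begin{proof}[Proof of Theorem \ref{t:opt}]
For $g\le\lambda/4$ we have $|e^g-1|\le e^{\lambda/4}|g|$. Lemmas \ref{l:filter} and \ref{l:reg} therefore give
\[
\E[\psi_u(e^{g_u}-1)^2]\le e^{\lambda/2}\,\E g_u^2\le C\xi\le\alpha/400.
\]
By Lemma \ref{l:test} the output is correct.

For the running time, store the values on all samples of the linear forms underlying $\fh_u$, $\bar t_u$, $t_u$ and $q_u$. The value of such a form after one or two flips then takes time $O(1)$. So each visit in Step 2 and each test in Step 5 costs $O(n)$. A subgradient, or an update of the stored values at one node, costs $O(pn)$. By \eqref{e:eg}, each convex minimization needs $\Ot(1)$ subgradients. By Lemma \ref{l:few} there are $\Ot(p)$ updates and minimizations. The total is $\Ot(p^2)$.
\end{proof}

\subsection{The subquadratic algorithm}\label{ss:fast}

\begin{proof}[Proof of Theorem \ref{t:fast}]
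\emph{Running time.} Consider the potential $\LL_u(v_u)+2\nu\|v_u\|_1$. It is nonnegative and starts below $1/2$. The coordinates of $v_u$ are multiples of $\nu$, and $\partial_j^2\LL_u\le1/2$. Action (a) therefore changes the potential by at most $\nu^2+\nu^2/4-2\nu^2$, and action (b) by at most $-4\nu^2+\nu^2/4+2\nu^2$.

Each node thus makes at most $\nu^{-2}$ moves. There are at most $\nu^{-2}+1$ rounds, each $v_u$ has at most $\nu^{-2}$ nonzero entries, and $|F|=\Ot(p)$. All work outside the search routines takes time $\Ot(p)$. We run the routines with $\delta=\zeta\nu^2/10$ and assume that they succeed.

\emph{Accuracy of the regression.} When $u$ finishes, $v=v_u$ satisfies $\nabla\LL_u(v)\cdot v\le-\nu\|v\|_1$ and $\|\nabla\LL_u(v)\|_\infty\le\rho$. The gradient at $\theta_u$ has mean zero, so by Hoeffding's inequality it is likely that $\|\nabla\LL_u(\theta_u)\|_\infty\le\nu/2$. Convexity gives
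\[
-\tfrac\nu2(\|v\|_1+\lambda)\le\LL_u(v)-\LL_u(\theta_u)\le\rho\lambda-\nu\|v\|_1.
\]
Hence $\|v\|_1\le r:=3\rho\lambda/\nu$. By Lemma \ref{l:unif} with $w=1$ and the choice of $n$, it is likely that $\LL_u$ is within $\rho\lambda/2$ of its mean throughout the ball of radius $r$. So the population loss of $v$ exceeds that of $\theta_u$ by at most $2\rho\lambda$.

Given the other spins, the expected loss of a prediction $z$ is $\frac12(\log(2\cosh z)-z\tanh f_u)$. This function is convex, is minimized at $f_u\in[-\lambda,\lambda]$, and has second derivative at least $\frac12e^{-2\lambda}$ on $[-\lambda,\lambda]$. Clipping cannot increase it, so
\[
\tfrac14e^{-2\lambda}\,\E(\fh_u-f_u)^2\le2\rho\lambda,\qquad\text{that is,}\qquad\E g_u^2\le32\rho\lambda e^{2\lambda}.
\]
Since $|e^g-1|\le|g|e^{4\lambda}/(4\lambda)$ for $|g|\le4\lambda$,
\[
\E(e^{g_u}-1)^2\le\epsilon:=\rho e^{10\lambda}\le\alpha e^{-2\lambda}\le\alpha/400.
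\]

\emph{The test.} Lemma \ref{l:test} applies, and its error term $C\xi$ is at most $\epsilon$ by the choice of $n$. In particular the pairs in $F$ are classified correctly. If $(u,k)\notin F$, then neither $\fh_u$ nor $\fh_k$ depends on $x_u$ or $x_k$, and the statistic factors:
\[
\Th_{uk}=\Eh\big[X_u(1+e^{-2X_u\fh_u})\,X_k(1+e^{-2X_k\fh_k})\big]=4e^{4\lambda}c_{uk}.
\]
Among these pairs, edges have $|c_{uk}|\ge\alpha e^{-4\lambda}/16\ge\tau$, and non-edges have $|c_{uk}|\le\rho e^{6\lambda}\le\tau^\kappa$. Degrees are at most $\lambda/\alpha$, so Lemma \ref{l:list} applies and lists exactly the edges outside $F$.
\end{proof}

\section{Proof of Proposition \ref{p:trim}}\label{s:trim}

Write $J=J_A^{s,y}$. By \eqref{e:R}, we have $e^{-y}R_A=e^{a+g}$ on the event $x_ux_k=s$. By Lemma \ref{l:reg}, $e^{\lambda/2}\,\E g^2\le C\xi$.

\emph{Lower bound.} For the analysis only, replace the weight in the first term of $J$ by the smaller weight
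\[
w=\big(\ind_s\,e^{-y}W_A\min(1,3e^{-a-g})\big)(X^A).
\]
This can only decrease $J$. We have $w\le e^{4\lambda}$, and $\E w\le3$ by \eqref{e:flip}, so $\E w^2\le3e^{4\lambda}$. Apply Lemma \ref{l:unif} with $r=25$ to each term of $J$. For the first take $\varphi(t)=(1-t)_+$, $B=e^{4\lambda}$ and $V=3e^{4\lambda}$. For the second take $\varphi(t)=t+t^2$ and $B=V=1$. Using \eqref{e:flip}, it is likely that for all $t\in\TT_{uk}$,
\[
J(t)\ge\E\Big[\ind_s\big(\min(e^{a+g},3)(1-t)_++t+t^2\big)\Big]-C\xi\ge\E[\ind_s\Phi(a+g)]-C\xi.
\]
The second inequality is the definition of $\Phi$, together with the fact that $\Phi$ is constant beyond $\log3$. As $\Phi'$ is $5$-Lipschitz, $\Phi(a+g)\ge\Phi(a)+\Phi'(a)g-3g^2$. Thus $J(t)\ge\mu-C\xi$.

\emph{Upper bound.} Let $t_0=\min\{1,(e^a-1)/2\}\in(-\frac12,1]$ be the minimizer in the definition of $\Phi(a)$. It satisfies
\begin{equation}\label{e:t0}
e^a(1-t_0)=(1+2t_0)(1-t_0)=\Phi'(a).
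\end{equation}
Put $z=2g/\lambda$ and $t^*=t_0+(1-t_0)z$. The coefficients of $g$ have $\ell_1$-norm at most $8\lambda$, so $|z|\le16$ and $t^*\in\TT_{uk}$. If $a=0$ then $t^*=z$. Note that $(1-t^*)_+=(1-t_0)(1-z)_+$, which vanishes when $g\ge\lambda/2$. We claim that
\begin{equation}\label{e:trim}
e^g(1-z)_+\le1+g-z+9e^{\lambda/2}g^2.
\end{equation}
If $g>\lambda/2$, the left side is zero and $g\ge z$. Otherwise, multiply $e^g\le1+g+\frac12e^{\lambda/2}g^2$ by $1-z\in[0,17]$ and use $gz\ge0$. This proves the claim.

Expand $t^*+(t^*)^2$ around $t_0$ and apply \eqref{e:trim}. The terms linear in $z$ cancel by \eqref{e:t0}, leaving
\[
e^{a+g}(1-t^*)_++t^*+(t^*)^2\le\Phi(a)+\Phi'(a)g+Ce^{\lambda/2}g^2.
\]
By \eqref{e:flip}, $\E J(t^*)\le\mu+C\xi$. The variable averaged in the first term of $J(t^*)$ lies in $[0,26e^{4\lambda}]$. Its mean is $\Phi'(a)\,\E[\ind_se^g(1-z)_+]$, which is at most $C$ by \eqref{e:trim}. The variable in the second term is bounded by $650$. By \eqref{e:bern} it is likely that $J(t^*)\le\mu+C\xi$. \qed

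\section{Technical lemmas on correlation search}\label{s:search}

We use Coppersmith's theorem \cite{Cop} that an $N\times N^{0.17}$ matrix and an $N^{0.17}\times N$ matrix can be multiplied in $N^{2+o(1)}$ operations. We refer to the indices $u$ as rows and to the indices $j$ as columns.

\begin{proof}[Proof of Lemma \ref{l:list}]
Let $m=\lfloor p^{1/(3-1/\kappa)}\rfloor$ if the minimum in the definition of $c_\eta$ is attained by its first term, and $m=\lfloor p^{1/16}\rfloor$ otherwise. Let $r$ be the least positive integer with $\tau^{2\kappa r}\le1/m$. Put $S=\tau^{2r}$ and $q=\lfloor mS/80\rfloor$. Then
\[
\tau^2m^{1-1/\kappa}\le mS\le m^{1-1/\kappa}\le p^{1/3}.
\]
If $q=0$ or $\Delta>p^{1/3}/2$, then $p=\Ot(1)$ and we compute all inner products. Otherwise pad with zero vectors so that $q$ divides $p$. Split the rows into \emph{groups} of size $q$ and the columns into \emph{buckets} of size $q$. Call a column $j$ \emph{heavy} for a group $G$ if $|c_{uj}|>\tau^\kappa$ for some $u\in G$ with $(u,j)\notin F$. Each group has at most $q\Delta$ heavy columns.

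\emph{One trial.} Draw independent uniform tuples $T_1,\dots,T_m,T'_1,\dots,T'_m\in[n]^r$ and signs $\sigma_u,\sigma'_j$. Write $a^T$ for the product of the $r$ entries of $a$ indexed by $T$. For a group $G$ and a bucket $H$, define
\[
K_{uj}=\Big(\frac1m\sum_ia_u^{T_i}b_j^{T_i}\Big)\Big(\frac1m\sum_ia_u^{T'_i}b_j^{T'_i}\Big),\qquad
Z_{GH}=\sum_{(u,j)\in(G\times H)\setminus F}\sigma_u\sigma'_jK_{uj}.
\]
The two factors of $K_{uj}$ are independent, each with mean $c_{uj}^r$ and variance at most $1/m$.

Suppose that $(G\times H)\setminus F$ contains a pair with $|c_{uj}|\ge\tau$. By Chebyshev's inequality, $|K_{uj}|\ge S/4$ with probability at least $1-8/(mS)\ge0.9$. Also $K_{uj}$ is the average of $\sigma_u\sigma'_jZ_{GH}$ over the four values of $(\sigma_u,\sigma'_j)$, so at least one of them gives $|Z_{GH}|\ge|K_{uj}|$. Hence $|Z_{GH}|\ge S/4$ with probability at least $1/5$.

If instead $H$ has no column heavy for $G$, then $\E Z_{GH}^2\le q^2(2/m)^2$. In that case $|Z_{GH}|\ge S/4$ with probability at most $64q^2/(mS)^2\le1/100$.

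\emph{Cost of a trial.} Forming the products $a_u^T$ and $b_j^T$, and the values $K_{uj}$ for $(u,j)\in F$, costs $\Ot(pm)$. For each group, form the $m\times m$ matrix with entries $\sum_{u\in G}\sigma_ua_u^{T_i}a_u^{T'_{i'}}$. This is one $m\times q$ by $q\times m$ product. Do the same for each bucket. Then $m^2Z_{GH}$ is the entrywise inner product of the two matrices, less the terms from $F$. All these inner products form a single $(p/q)\times m^2$ by $m^2\times(p/q)$ product.

For the first choice of $m$ we have $q\le m$, $p=O(m^3)$ and $p/q=\Ot(m^2)$, so the trial costs $\Ot(m^{2\omega+o(1)})$. For the second choice the small products cost $O(pm^2)=O(p^{9/8})$ in total. Since $m^2\le(p/q)^{0.17}$, the large one costs $(p/q)^{2+o(1)}=\Ot(p^{2-(1-1/\kappa)/8+o(1)})$. In both cases the cost is $\Ot(p^{c_\eta+o(1)})$.

\emph{Recovering the pairs.} Run $C\log(p/\delta)$ trials, and \emph{mark} $(G,H)$ if $|Z_{GH}|\ge S/4$ in at least a tenth of them. Do this for each of $C\log(p/\delta)$ independent uniform partitions of the columns into buckets, keeping the groups fixed. By Hoeffding's inequality, the following holds with probability at least $1-\delta/2$: every $(G,H)$ containing a sought pair is marked, and every marked $(G,H)$ has a column heavy for $G$. Each group then has at most $q\Delta$ marked buckets per partition.

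Call $j$ a \emph{candidate} for $G$ if its bucket is marked for $G$ in every partition. A column that is not heavy shares its bucket with a heavy one with probability at most $q^2\Delta/p\le1/2$, independently across partitions. So, outside a further event of probability $\delta/2$, all candidates are heavy. To find the candidates for $G$, examine the at most $q^2\Delta$ columns in its marked buckets from the first partition. Then compute $c_{uj}$ for all $u\in G$ and all of the at most $q\Delta$ candidates. Over all groups this costs $\Ot(pq\Delta)=\Ot(p^{4/3+1/M})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:witness}]
Let $\tau_i=\tau^{\kappa^{M-i}}$ for $0\le i\le M$, so that $\tau_{i-1}=\tau_i^\kappa$. For $1\le i\le M$, draw a set $C_i$ containing each column independently with probability $p^{i/M-1}$. Thus $C_M=[p]$. Let $L=\log(4Mp/\delta)$ and $\Delta=6p^{1/M}L$.

In phase $i=1,\dots,M$, apply Lemma \ref{l:list} to the rows that have no witness yet and the columns in $C_i$, replacing all other vectors by zero. Use threshold $\tau_i$, failure probability $\delta/(2M)$, and the diagonal as $F$. Each row that appears in the list takes one of its listed columns as witness. If all phases succeed, every witness has $|c_{uj}|\ge\tau_0$, and a row left without one has $|c_{uj}|<\tau_M=\tau$ for all $j\ne u$.

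It remains to check the hypothesis of Lemma \ref{l:list} in phase $i$. Fix $u$ and let $N=\{j\ne u:|c_{uj}|\ge\tau_{i-1}\}$. Suppose first that $|N|>p^{1-(i-1)/M}L$, which forces $i\ge2$. Then $N$ meets $C_{i-1}$ except with probability $e^{-L}$, so $u$ already has a witness. Otherwise $|N\cap C_i|$ has mean at most $\Delta/6$, and by the Chernoff bound it exceeds $\Delta$ with probability at most $2^{-\Delta}\le e^{-L}$. A union bound over $u$ and $i$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{t:lower}}\label{s:lower}

We construct models $P_0$ and $P_i\propto P_0e^{H_i}$, for $1\le i\le N$, with distinct graphs, such that $|H_i|\le4\alpha$ and $P_0(H_i\ne0)\le q$. Each tilted law $P_{i,t}\propto P_0e^{tH_i}$ with $t\in[0,1]$ is at most $e^8P_0$, so
\[
D_{\mathrm{KL}}(P_i\|P_0)=\int_0^1t\,\mathrm{Var}_{P_{i,t}}(H_i)\,dt\le C\alpha^2q.
\]
For some $i$, a correct algorithm outputs the graph of $P_i$ with probability at most $\zeta/N$ under $P_0$. It does so with probability at least $3/4$ under $P_i$. If it uses $n$ samples, the data processing inequality gives
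\[
Cn\alpha^2q\ge\tfrac34\log(N/\zeta)-\log2\ge\tfrac14\log(N/\zeta).
\]

(a) Let $P_0$ have no edges and all fields equal to $\lambda$. For each of the $N=\binom p2$ pairs, take $H=\alpha(1-x_u)(1-x_k)$. This creates an edge of weight $\alpha$ and lowers two fields to $\lambda-\alpha$, so the width is unchanged. We have $H\ne0$ only when $x_u=x_k=-1$, so we may take $q=e^{-4\lambda}$. Finally $\log(N/\zeta)\ge\frac12\log(p/\zeta)$.

(b) Form $N=\lfloor p/(d+1)\rfloor$ disjoint blocks of $d+1$ nodes, and let all fields equal $h$. In each block choose distinct nodes $u,k,a,b$. In $P_0$, give every pair within a block the coupling $\beta$, except that $\theta_{uk}=0$ and $\theta_{ab}=\beta-\alpha$. For each block take $H=\alpha(x_u-x_a)(x_k-x_b)$. This creates the edge $\{u,k\}$ and keeps every nonzero coupling in $[\alpha,\beta]$.

Let $m=d-3$. If $H\ne0$, then exactly one of $u,a$, exactly one of $k,b$, and some number $i$ of the other $m$ nodes of the block have spin $-1$. The number of disagreeing pairs is $(i+2)(d-1-i)=2(d-1)+i(m-i)$. Comparing with the all-plus configuration of the block, and using $2\alpha\le\beta\le1$, we get
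\[
P_0(H\ne0)\le4e^7e^{-4(\beta d+h)}\sum_{i=0}^m\binom mie^{-2\beta i(m-i)}\le8e^7e^{-4(\beta d+h)}(1+e^{-\beta m})^m.
\]
The last step uses the symmetry $i\leftrightarrow m-i$ and the bound $2i(m-i)\ge im$ for $i\le m/2$. Since $e^{-\beta m}\le e^3/d$, we may take $q=Ce^{-4(\beta d+h)}$. \qed

\section{Proof of Lemma \ref{l:unif}}\label{s:unif}

Suppose first that $\varphi(0)=0$, and let $Z$ be $n$ times the supremum. Put $b=\sqrt{m/(nV)}$, so that $bB\le1$, and let $\sigma_i$ be independent uniform signs. Symmetrization and the contraction principle for convex increasing functions \cite[Theorem 4.12]{LT} each cost a factor $2$, and give
\[
\E\exp\Big(\frac{bZ}{4Lr}\Big)\le\E\exp\Big(b\max_{j\le N}\Big|\sum_{i\le n}\sigma_iw_iz_{ij}\Big|\Big)\le2N\big(\E\cosh(bw)\big)^n\le2Ne^{nb^2V}=2Ne^m.
\]
Here we used $\cosh t\le1+t^2$ for $|t|\le1$. By Markov's inequality, $Z/n\le8Lr\sqrt{Vm/n}$ except with probability $2Ne^{-m}=\delta/2$.

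For general $\varphi$, apply this to $\varphi-\varphi(0)$. The remaining term $\varphi(0)(\Eh-\E)w$ obeys the same bound, by the case $z\equiv(1,\dots,1)$ and $\varphi(t)=Lt$. \qed

\section{Discussion}

The optimal sample size and the exponent $2\omega/3$ are achieved by different algorithms. We do not know whether one algorithm can use $O(e^{4\lambda}\alpha^{-2}\log p)$ samples and time $\Ot(p^{2-c})$ for an absolute $c>0$. For a single edge, this asks for a light bulb algorithm that uses the minimal number of samples and saves a fixed power of $p$ at every correlation.

We have not optimized the factors hidden in $\Ot$. They include more powers of $\log p$ than in \cite{Bre,KM}, and they are too large for either algorithm to be practical as written. It would also be interesting to find the optimal sample complexity over larger alphabets, where the identity \eqref{e:flip} has a natural analogue.

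\end{document}
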